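\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eqdist}{\overset{\mathcal{L}}{=}}

\begin{document}

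\title{\Large\textbf{Rotations, Partitions, and Characterizations of Generalized Normal Mixtures}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent, identically distributed random vectors in $\R^d$. Theorems of P\'olya's type identify the normal distribution from an equality in law between linear forms in these observations. We extend this principle to mixtures of $k$ normal distributions with arbitrary weights, means, and covariance matrices.

For $n=2k+1$ we construct two random rotations of $\R^n$, the same for all $d$, such that the two rotated samples have the same joint law whenever $X_1$ is such a mixture. Conversely, with no regularity assumptions, this equality forces the characteristic function of $X_1$ to be a sum of at most $k$ terms $Pe^q$. Here $q$ is a complex polynomial of degree at most two, and $P$ is a polynomial of bounded degree which is constant if there are $k$ terms. An algebraic condition on the factors $P$ determines the solutions exactly. The number $2k+1$ is optimal, and for $k\ge2$ no identity valid for all the mixtures can exclude negative weights or polynomial factors.

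A second equality in law, built from set-partitions, holds exactly when the characteristic function is entire and is a coefficientwise limit of linear combinations of $k$ functions $e^q$. It uses a non-explicit number of observations that depends only on $k$. If $d=1$ and $X_1$ has a finite moment of some positive order, each equality is equivalent to the equidistribution of two scalar linear forms with random coefficients. For centered univariate mixtures we also give an explicit determinantal identity and find all its solutions.
\end{abstract}

\section{Introduction}

Let $X_1$ and $X_2$ be independent copies of a square-integrable random variable. The relation $X_1+X_2\eqdist\sqrt2X_1$ singles out the centered normal distributions. This theorem of P\'olya \cite{Polya} began the study of characterizations by linear forms, which is surveyed by Kagan, Linnik, and Rao \cite{KLR} and by Bryc \cite{Bryc}. Forms with random coefficients were treated by Zinger and Linnik \cite{ZL}, Avksent'ev \cite{Avk}, Kakosyan, \textit{et al.}~\cite{KKM}, and Klebanov \cite{Kleb}, among others.

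Our starting point is the article of Bagyan and Richards \cite{BR}. They replaced P\'olya's equation by the vanishing of a signed sum, indexed by set-partitions, of characteristic functions of random linear forms, and they discovered that such an equation can have a normal \emph{mixture} as a solution. Assuming that the characteristic function is analytic and that its first Maclaurin coefficients satisfy prescribed relations, they characterized a one-parameter family of equally weighted mixtures of two centered normal distributions \cite[Theorem 4.1]{BR}.

This suggests a larger question. Let $\cM_k$ be the family of all mixtures of at most $k$ normal distributions on $\R^d$, singular ones included. Is there an equality in law between linear forms that holds throughout $\cM_k$, and from which the mixture structure can be recovered? If so, how many observations does it need? We show that the answer is $2k+1$ in every dimension, provided that mixtures are understood in a generalized sense. Some such enlargement of $\cM_k$ is unavoidable.

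To explain the construction, consider first $k=1$. The joint law of three normal observations is invariant under the circle of rotations of $\R^3$ about the axis $(1,1,1)$. By the Darmois--Skitovich theorem \cite{KLR}, only normal samples have this property. Next, let $k=2$ and take five observations. Their joint law is in general invariant under no such circle. However, at least three of them come from the same component. Hence their joint characteristic function has the form
\begin{equation}\label{eq:sum}
\psi(t_1)\cdots\psi(t_5)=\sum_{|T|=3}F_T(t_1,\ldots,t_5),\qquad L_TF_T=0,
\end{equation}
where the vector field $L_T$ generates the circle acting on the triple $T$. If the ten operators $L_T$ commuted, their product would annihilate \eqref{eq:sum}. They do not commute, but any common left multiple of them serves the same purpose, and we turn these common multiples into an equality in law. The main work lies in the converse, which we prove by studying the module that $\psi$ generates over the Weyl algebra.

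The closest earlier results for general $k$ concern moments. Lindsay \cite{Lindsay} used moment determinants to study the number of components of a mixture. Am\'endola, Faug\`ere, and Sturmfels \cite{AFS} showed that the relations among univariate normal moments are generated by cubics, and computed the relation, of degree $39$, among the first six moments of a two-component mixture. General theorems on secant varieties (Simis and Ulrich \cite{SU}, Sidman and Sullivant \cite[Theorem 1.2]{SS}) then imply that no homogeneous moment relation for $\cM_k$ has degree below $2k+1$, and identify the relations of degree $2k+1$ with a prolongation of the cubics. Our lower bound is the probabilistic form of that fact. Those theorems do not say whether the prolongation is non-zero, or what its equations imply. Theorem \ref{thm:main} shows that degree $2k+1$ is attained once moments of high enough order are used, and it also applies to distributions with no moments. We note too that the three-sample rotation was used by Girardi, \textit{et al.}~\cite{Girardi} to recognize Gaussian quantum states, and that the Weyl algebra was applied to Stein operators by Azmoodeh, Gasbarra, and Gaunt \cite{AGG}.

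Section \ref{sec:main} contains the characterization by $2k+1$ observations. In Section \ref{sec:optimal} we prove that this number is optimal, and that a single identity indexed by set-partitions implies every identity valid on $\cM_k$. Section \ref{sec:scalar} treats scalar linear forms, and Section \ref{sec:end} lists some open problems.

\section{A characterization by $2k+1$ observations}\label{sec:main}

Throughout, $X_1,X_2,\ldots$ are independent, identically distributed vectors in $\R^d$ with characteristic function $\psi$, and $\bX=(X_1,\ldots,X_n)$. All random coefficients are independent of $\bX$. We write $u$ for a point of $\R^d$ and $t=(t_1,\ldots,t_n)$ for a point of $(\R^d)^n$, and we put $f^{\otimes n}(t)=f(t_1)\cdots f(t_n)$.

We call the law of $X_1$ a \emph{generalized normal mixture} if
\begin{equation}\label{eq:form}
\psi(u)=\sum_{l=1}^rP_l(u)e^{q_l(u)},
\end{equation}
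where the $P_l$ are non-zero complex polynomials and the $q_l$ are distinct complex polynomials of degree at most two with $q_l(0)=0$. The representation is unique, since the $e^{q_l}$ are linearly independent over the polynomials.

Let $G_n$ be the subgroup of $SO(n)$ that fixes $(1,\ldots,1)$; it is trivial for $n\le2$. It acts on $(\R^d)^n$ by $(gt)_i=\sum_jg_{ij}t_j$, and this action preserves $q(t_1)+\cdots+q(t_n)$ whenever $\deg q\le2$. For $B\subseteq\{1,\ldots,n\}$, let $G_B$ be the copy of $G_{|B|}$ acting on the indices in $B$. For a triple $T=\{i<j<l\}$, the circle $G_T$ is generated by
\[
L_T=(t_l-t_j)\cdot\nabla_i+(t_i-t_l)\cdot\nabla_j+(t_j-t_i)\cdot\nabla_l,
\]
where $\nabla_i$ is the gradient in $t_i$.

Let $\cU_n$ be the real algebra of right-invariant differential operators on $G_n$. It is a universal enveloping algebra, hence Noetherian. Writing $F_t(g)=F(gt)$, we let $\cU_n$ act on functions on $(\R^d)^n$ by $(HF)_t=H(F_t)$. In this way each $L_T$ is an element of $\cU_n$. Define the left ideal
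\[
J_n=\bigcap_{|T|=3}\cU_nL_T,
\]
with $J_n=\cU_n=\R$ for $n\le2$. Define $\cU_B$ and $J_B$ likewise for $G_B$. The \emph{weight} of a non-zero polynomial $P$ is
\[
w(P)=\sup\{m:J_mP^{\otimes m}\ne0\}.
\]

For $n\ge3$, fix generators $H_1,\ldots,H_b$ of $J_n$. Let $h$ be the heat kernel at time $1$ of a bi-invariant metric on $G_n$, and set
\[
D=\sum_{i=1}^bH_i^*H_i,\qquad \omega=Dh,
\]
where $*$ is the formal adjoint for the Haar probability measure. Since $D^*=D$ and $D1=0$, the smooth real function $\omega$ has integral zero. Let $\Gamma$ be a random element of $G_n$ such that $\Gamma^{-1}$ has density $1+\omega/(1+\|\omega\|_\infty)$, and let $\Theta$ be uniformly distributed on $G_n$. Neither law depends on $d$.

\begin{theorem}\label{thm:main}
Let $k,d\ge1$ and $n=2k+1$, and let the law of $X_1$ be arbitrary.
\begin{enumerate}[label=(\roman*),nosep]
\item If the law of $X_1$ belongs to $\cM_k$, then
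\begin{equation}\label{eq:main}
\Gamma\bX\eqdist\Theta\bX.
\end{equation}
\item If \eqref{eq:main} holds, then $\psi$ has the form \eqref{eq:form} with $r\le k$. At most $2(k-r)$ of the $P_l$ are non-constant, and $\deg P_l\le m(k)$, where $m(k)$ depends only on $k$.
\item More precisely, \eqref{eq:main} holds if and only if $\psi$ has the form \eqref{eq:form} with $w(P_1)+\cdots+w(P_r)\le2k$.
\end{enumerate}
\end{theorem}

\begin{example}
For $k=1$, part (ii) gives $\psi=e^q$, so $X_1$ is normal. For $k=2$, an identity in five observations forces either $\psi=ce^{q_1}+(1-c)e^{q_2}$ or $\psi=Pe^q$. For every $k$, a finite normal mixture satisfies \eqref{eq:main} if and only if it has at most $k$ distinct components.
\end{example}

\subsection{Preliminaries}

We first convert \eqref{eq:main} into differential equations. Derivatives of continuous functions are taken in the sense of Schwartz distributions.

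\begin{lemma}\label{lem:pde}
Equation \eqref{eq:main} holds if and only if $J_n\psi^{\otimes n}=0$.
\end{lemma}

\begin{proof}
Let $F=\psi^{\otimes n}$. The characteristic function of $\Gamma\bX$ is $\E F(\Gamma^{-1}t)$, so \eqref{eq:main} means that $\int\omega(g)F(gt)\dd g=0$ for all $t$.

Convolution with $h$ commutes with $\cU_n$, because $h$ is central. It is injective on Schwartz distributions, because the Fourier coefficients of $h$ are positive. Put $f=h*F_t$. Integration by parts gives
\[
\int\omega(g)F(gg't)\dd g=Df(g'),\qquad \int\bar f\,Df\dd g=\sum_i\|H_if\|_2^2 .
\]
Thus \eqref{eq:main} holds if and only if $H(F_t)=0$ for all $t$ and all $H\in J_n$. For smooth $\chi$ on $G_n$ we have
\[
\int\chi(g)(HF)(g\,\cdot)\dd g=\int(H^*\chi)(g)F(g\,\cdot)\dd g,
\]
first for smooth $F$ and then, by approximation, for continuous $F$. Hence $HF=0$ implies that $H(F_t)=0$ for all $t$. The converse follows by letting $\chi$ run through an approximate identity.
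\end{proof}

Let $\cW$ be the Weyl algebra of differential operators on $\R^d$ with complex polynomial coefficients. Filter it by the spaces $\cW_j$ of operators of total degree at most $j$ in $u_1,\ldots,u_d,\partial_1,\ldots,\partial_d$. The associated graded ring is $\C[u,\xi]$. If a left module $M$ is generated by a finite-dimensional space $V$, its \emph{characteristic variety} $\Ch M\subseteq\C^{2d}$ is the support of the graded module associated with the filtration $\cW_jV$. It is a closed cone that does not depend on $V$. A tensor product over $\C$ of $n$ modules is a module over the Weyl algebra $\cW^{\otimes n}$ of $(\R^d)^n$. We use the following standard facts; see Coutinho \cite{Coutinho} and, for (W3) and (W4), Hotta, \textit{et al.}~\cite[Sections 1.4 and 1.6]{HTT}.

\begin{enumerate}[label=(W\arabic*)]
\item The algebra $\cW$ is Noetherian. For finitely generated modules, $\Ch M=\Ch M'\cup\Ch(M/M')$ if $M'\subseteq M$, and $\Ch(M_1\otimes M_2)=\Ch M_1\times\Ch M_2$. Tensor products of simple modules are simple.
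\item (Bernstein.) If $M\neq0$ is finitely generated, then $\dim\Ch M\ge d$. If equality holds, then $M$ has finite length.
\item A $\cW$-module that is finitely generated over $\C[u]$ is projective over $\C[u]$.
\item (Kashiwara, with $u$ and $\partial$ interchanged.) A module on which $\partial_1,\ldots,\partial_d$ act locally nilpotently is a direct sum of copies of the simple module $\C[u]$.
\end{enumerate}

Call a $\cW^{\otimes n}$-module \emph{$T$-finite} if each of its elements is annihilated by a non-zero polynomial in $L_T$. This property passes to subquotients. Since $L_T$ has degree two, commutation with $L_T$ preserves each filtration space $(\cW^{\otimes n})_j$. So if $V$ is a finite-dimensional $L_T$-stable subspace of a module, then so is $(\cW^{\otimes n})_jV$. This has two consequences. First, it suffices to check $T$-finiteness on generators. Second, the symbol of $L_T$ vanishes on the characteristic variety of a finitely generated $T$-finite module. For $T=\{i<j<l\}$ this symbol is
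\begin{equation}\label{eq:symbol}
\Omega(z_i,z_j)+\Omega(z_j,z_l)+\Omega(z_l,z_i),\qquad
\Omega\big((u,\xi),(u',\xi')\big)=u\cdot\xi'-u'\cdot\xi .
\end{equation}

The next lemma is a substitute for the decomposition \eqref{eq:sum}. The freedom to choose the order of the triples will be essential.

\begin{lemma}\label{lem:filt}
Suppose that $J_nF=0$, and list the triples in any order $T_1,\ldots,T_s$. Put $J^{(p)}=\bigcap_{i\le p}\cU_nL_{T_i}$, with $J^{(0)}=\cU_n$, and $\cF_p=\cW^{\otimes n}J^{(p)}F$. Then
\[
\cW^{\otimes n}F=\cF_0\supseteq\cF_1\supseteq\cdots\supseteq\cF_s=0,
\]
and the $p$th layer $\cF_{p-1}/\cF_p$ is $T_p$-finite.
\end{lemma}

\begin{proof}
Let $L=L_{T_p}$ and $H\in J^{(p-1)}$. The map $\operatorname{ad}L$ preserves the finite-dimensional space of elements of $\cU_n$ of order at most that of $H$. Hence $\rho(\operatorname{ad}L)H=0$ for some non-zero polynomial $\rho$. Since $L^jH\equiv(\operatorname{ad}L)^jH$ modulo $\cU_nL$, we obtain
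\[
\rho(L)H\in\cU_nL\cap J^{(p-1)}=J^{(p)}.
\]
So $\rho(L)$ annihilates the class of $HF$ in the $p$th layer, and these classes generate the layer.
\end{proof}

Every subquotient of $\cW^{\otimes n}F$ inherits a filtration whose $p$th layer is a subquotient of $\cF_{p-1}/\cF_p$. In particular, each simple subquotient is $T$-finite for some $T$.

Call a $\cW$-module \emph{Gaussian} if it is obtained by twisting $\C[u]$ by an automorphism of $\cW$ that preserves the filtration. An example is $\C[u]e^q$ with $\deg q\le2$. Gaussian modules are simple and, by (W4), every extension of a Gaussian module by itself splits.

Let $L=L_{\{1,2,3\}}$ and $\zeta=e^{2\pi\ii/3}$. By the chain rule, every formal power series $F(t_1,t_2,t_3)$ satisfies
\begin{equation}\label{eq:euler}
(LF)(u,\zeta u,\zeta^2u)=(\zeta^2-\zeta)\,u\cdot\nabla\big[F(u,\zeta u,\zeta^2u)\big].
\end{equation}
We use this formula to prove an algebraic version of the case $k=1$.

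\begin{lemma}\label{lem:three}
Let $S_1,S_2,S_3$ be simple $\cW$-modules such that $S_1\otimes S_2\otimes S_3$ is $\{1,2,3\}$-finite. Then they are Gaussian and mutually isomorphic.
\end{lemma}

\begin{proof}
Let $\Lambda_i$ be the linear span of $\Ch S_i$. Each $\Ch S_i$ contains $0$, so the vanishing of \eqref{eq:symbol} shows that $\Omega(\Lambda_i,\Lambda_j)=0$ for $i\ne j$. By (W2), $\dim\Lambda_i\ge d$. Hence $\Lambda_i$ is the $\Omega$-orthogonal complement of $\Lambda_j$ whenever $i\neq j$, and all three spaces equal one Lagrangian subspace. A linear symplectic substitution of the generators of $\cW$, made simultaneously in all three factors, fixes $\sum_a(u_a\otimes\partial_a-\partial_a\otimes u_a)$ and therefore fixes $L$. So we may assume that this subspace is $\{\xi=0\}$.

Each $\xi_a$ then acts nilpotently on the graded module of $S_i$. It follows that $S_i$ is finitely generated over $\C[u]$. By (W3) it is projective, and it has positive rank. Thus there is a non-zero linear functional $\ell$ on $S_i$ that vanishes on $\sum_au_aS_i$. The map
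\[
v\longmapsto\sum_\alpha\ell(\partial^\alpha v)\,u^\alpha/\alpha!
\]
is a non-zero $\cW$-homomorphism into $\C[[u]]$, and it is injective because $S_i$ is simple. We may therefore regard the elements of $S_i$ as formal power series.

Let $f_i\in S_i$. The series $f_1(t_1)f_2(t_2)f_3(t_3)$ is annihilated by a non-zero polynomial in $L$. By \eqref{eq:euler}, the series $f_1(u)f_2(\zeta u)f_3(\zeta^2u)$ has finitely many homogeneous components, so it is a polynomial. Fixing $f_2,f_3\ne0$, we obtain a $\C[u]$-linear embedding of $S_1$ in $\C[u]$. Hence $S_1$ is projective of rank one, and it is free because $\C[u]$ is factorial. The logarithmic derivatives of a basis element are polynomials, so $S_1=\C[u]e^{q_1}$ for a polynomial $q_1$ with $q_1(0)=0$. The same holds for $S_2$ and $S_3$.

Put $Q=q_1(t_1)+q_2(t_2)+q_3(t_3)$. The polynomial $LQ$ has no constant term. If it were non-zero, then $e^{-Q}L^je^Q$ would have degree $j\deg(LQ)$ for every $j$, contradicting finiteness. Therefore
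\[
(t_3-t_2)\cdot\nabla q_1(t_1)+(t_1-t_3)\cdot\nabla q_2(t_2)+(t_2-t_1)\cdot\nabla q_3(t_3)=0.
\]
Differentiating once in $t_i$ and once in $t_j$, $i\ne j$, shows that the Hessian of $q_i$ at $t_i$ equals that of $q_j$ at $t_j$. So the three Hessians are constant and equal. The terms of degree one then give $\nabla q_1(0)=\nabla q_2(0)=\nabla q_3(0)$. Thus $q_1=q_2=q_3$, and this polynomial has degree at most two.
\end{proof}

We now come to the central step.

\begin{proposition}\label{prop:structure}
Let $n\ge3$, and let $f:\R^d\to\C$ be continuous and not identically zero. If $J_nf^{\otimes n}=0$, then $f$ has the form \eqref{eq:form}.
\end{proposition}

\begin{proof}
Let $M=\cW f$, a module of Schwartz distributions. Then $\cW^{\otimes n}f^{\otimes n}\cong M^{\otimes n}$, and Lemma \ref{lem:filt} applies to this module.

\smallskip\noindent
\emph{Step 1: $M$ has finite length and Gaussian composition factors.}
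Let $Z$ be an irreducible component of $\Ch M$. By (W1) and Lemma \ref{lem:filt}, the irreducible variety $Z^n$ lies in the union of the zero sets of the symbols \eqref{eq:symbol}, and hence in one of them. Since $0\in Z$, the form $\Omega$ vanishes on $Z\times Z$. Thus $\dim Z\le d$, and $M$ has finite length by (W2). If $S$ is a composition factor of $M$, then $S^{\otimes n}$ is a simple subquotient of $M^{\otimes n}$. It is $T$-finite for some $T$, so $S$ is Gaussian by Lemma \ref{lem:three}.

\smallskip\noindent
\emph{Step 2: $M$ is semisimple.}
Suppose not, and take a non-semisimple submodule of minimal length. It has a unique maximal submodule, since otherwise it would be a sum of two semisimple modules. Factoring out a maximal submodule of that maximal submodule, we obtain a subquotient $N$ of $M$ and a non-split exact sequence
\[
0\longrightarrow S'\longrightarrow N\longrightarrow S\longrightarrow0
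\]
with $S,S'$ simple. They are Gaussian, so $S\not\cong S'$. As the sequence does not split, $N$ contains no copy of $S$.

Order the triples so that $\min T_p$ is non-decreasing in $p$, and give $N^{\otimes n}$ the inherited filtration. Its $2^n$ composition factors are pairwise non-isomorphic, as one sees by restricting to the separate copies of $\cW$. Hence each of the factors
\[
C_i=(S')^{\otimes i}\otimes S^{\otimes(n-i)},\qquad 0\le i\le n,
\]
occurs in exactly one layer, say layer $p(i)$. Put $a_i=\min T_{p(i)}$.

For $1\le i\le n$, the subquotient $N_i=(S')^{\otimes(i-1)}\otimes N\otimes S^{\otimes(n-i)}$ of $N^{\otimes n}$ has the two composition factors $C_i$ and $C_{i-1}$. If $p(i)<p(i-1)$, then the $p(i)$th term of its inherited filtration is a submodule isomorphic to $C_{i-1}$. This is impossible: over the $i$th copy of $\cW$, the module $N_i$ is a direct sum of copies of $N$, whereas $C_{i-1}$ is a direct sum of copies of $S$. Therefore $p(i)\ge p(i-1)$, and so $a_i\ge a_{i-1}$.

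Moreover, $a_i\ne i$. Otherwise, the three tensor factors of $C_i$ indexed by $T_{p(i)}$ would be $S',S,S$, contrary to Lemma \ref{lem:three}. Since $a_0\ge1$, induction gives $a_i>i$ for all $i$. For $i=n$ this is absurd.

\smallskip\noindent
\emph{Step 3: Identification of $f$.}
We now know that $M$ is a finite direct sum of Gaussian submodules. Each is generated by a Schwartz distribution $\gamma$ annihilated by $d$ commuting elements of $\cW_1$ whose symbols are linearly independent.

Suppose first that the derivative parts of these elements are linearly independent. Taking linear combinations, we may write the elements as $\partial_a-\ell_a(u)$ with each $\ell_a$ affine. They commute, so $\ell_a=\partial_aq$ for some $q$ with $\deg q\le2$, and then $\cW\gamma=\C[u]e^q$. If the derivative parts are dependent, then some linear combination of the elements is a non-constant affine function. In that case all elements of $\cW\gamma$ are supported on a hyperplane.

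Hence $f=f_0+f_1$, where $f_0$ is a finite sum of functions $Pe^q$ and $f_1$ is supported on finitely many hyperplanes. Since $f_1=f-f_0$ is continuous, it is zero.
\end{proof}

By the Poincar\'e--Birkhoff--Witt theorem, $\cU_n$ is a free right $\cU_B$-module for every $B\subseteq\{1,\ldots,n\}$. Consequently,
\begin{equation}\label{eq:pbw}
J_n\subseteq\bigcap_{T\subseteq B}\cU_nL_T=\cU_nJ_B .
\end{equation}
In particular, $J_mP^{\otimes m}\ne0$ if and only if $m\le w(P)$.

\begin{lemma}\label{lem:weight}
A non-zero constant has weight $2$, and a non-constant polynomial has weight at least $3$. If $w(P)\le2k$, then $\deg P\le m(k)$, where $m(k)$ depends only on $k$.
\end{lemma}

\begin{proof}
Every weight is at least $2$, and $w(P)=2$ exactly when $LP^{\otimes3}=0$. This holds for constants. Conversely, by \eqref{eq:euler} it implies that $P(u)P(\zeta u)P(\zeta^2u)$ is constant, and hence that $P$ is constant.

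Let $n=2k+1$, and suppose that $J_nP^{\otimes n}=0$ and $\deg P=m$. The action of $\cU_n$ preserves homogeneity and commutes with restriction to a line through the origin of $\R^d$. Taking the leading form of $P$ and restricting it to a suitable line, we get $J_n(t_1\cdots t_n)^m=0$ with $d=1$.

It remains to show that this happens for only finitely many $m$. On $(0,\infty)^n$, each function $(t_1\cdots t_n)^{-s}H_i(t_1\cdots t_n)^s$ is a polynomial in $s$. If these polynomials had infinitely many common integer zeros, they would vanish for all $s$. Choose a non-integer $s$ that exceeds the orders of all the $H_i$. Then $f(u)=\max(u,0)^s$ would satisfy $J_nf^{\otimes n}=0$. As $f$ is not analytic, this contradicts Proposition \ref{prop:structure}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Parts (i) and (ii) follow from (iii) and Lemma \ref{lem:weight}. By Lemma \ref{lem:pde} and Proposition \ref{prop:structure}, it remains to prove that a function $\psi$ of the form \eqref{eq:form} satisfies $J_n\psi^{\otimes n}=0$ if and only if $\sum_lw(P_l)<n$.

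Expanding $\psi^{\otimes n}$ gives one term
\[
F=e^Q\prod_{l=1}^r\prod_{j\in B_l}P_l(t_j),\qquad Q=\sum_{l=1}^r\sum_{j\in B_l}q_l(t_j),
\]
for each ordered partition of $\{1,\ldots,n\}$ into possibly empty blocks $B_1,\ldots,B_r$. The exponents $Q$ are distinct, so $J_n\psi^{\otimes n}=0$ if and only if $J_nF=0$ for every term $F$. Note that multiplication by $e^Q$ commutes with each $\cU_{B_l}$.

Suppose that $\sum_lw(P_l)<n$. Every term then has a block with $|B_l|>w(P_l)$. Thus $J_{B_l}F=0$, and $J_nF=0$ by \eqref{eq:pbw}.

Now suppose that $\sum_lw(P_l)\ge n$. Choose a term with $|B_l|\le w(P_l)$ for all $l$, and assume that $J_nF=0$. List first the triples $T_1,\ldots,T_p$ that lie inside a block, and then the others. The module $\cW^{\otimes n}F=\C[t]e^Q$ is simple. The modules $\C[u]e^{q_l}$ are pairwise non-isomorphic, because only the $l$th contains a non-zero element annihilated by $\nabla-\nabla q_l$. By Lemma \ref{lem:three}, therefore, $\C[t]e^Q$ is not $T$-finite for any $T$ that meets two blocks. Lemma \ref{lem:filt} now forces $\cF_p=0$, that is, $J^{(p)}F=0$.

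On the other hand, we can choose $A_l\in J_{B_l}$ with $A_l\prod_{j\in B_l}P_l(t_j)\ne0$. These operators commute, so $A=A_1\cdots A_r$ belongs to $J^{(p)}$. They act on disjoint sets of variables, so $AF\ne0$. This contradiction completes the proof. \qed

\section{Optimality, and an identity that implies all others}\label{sec:optimal}

An \emph{identity of order $n$} for $\cM_k$ is a bounded continuous function $\Phi:(\R^d)^n\to\C$ such that $\E\Phi(\bX)=0$ whenever the law of $X_1$ belongs to $\cM_k$. Any law for which $\E\Phi(\bX)=0$ is said to \emph{satisfy} the identity. An equality in law between random linear images of $\bX$ that holds throughout $\cM_k$ amounts to a family of identities, one for each argument of the characteristic functions.

Let $\cC_k$ be the set of functions $c_1e^{q_1}+\cdots+c_ke^{q_k}$, where $c_l\in\C$ and the $q_l$ are complex polynomials of degree at most two with $q_l(0)=0$.

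\begin{theorem}\label{thm:optimal}
Let $k\ge1$.
\begin{enumerate}[label=(\roman*),nosep]
\item Every identity of order $n\le2k$ for $\cM_k$ is satisfied by every law on $\R^d$.
\item There are an integer $n_0$ and a random element $\Gamma'$ of $G_{n_0}$, both depending only on $k$, such that the following are equivalent for every $d$ and every law of $X_1$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\Gamma'\bX\eqdist\Theta\bX$, where $\bX=(X_1,\ldots,X_{n_0})$ and $\Theta$ is uniform on $G_{n_0}$;
\item the law of $X_1$ satisfies all identities for $\cM_k$, of all orders;
\item $\psi$ is entire, and its Maclaurin series is a coefficientwise limit of the Maclaurin series of functions in $\cC_k$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{example}
Let $\varphi$ be the standard normal density. The probability density proportional to $(1-e^{-x^2})\varphi(x)$ is a combination of two normal densities with one negative weight. The density $x^2\varphi(x)$ has characteristic function $(1-u^2)e^{-u^2/2}$, which is the limit of $e^{-u^2/2}[1+(e^{-\epsilon u^2}-1)/\epsilon]$ as $\epsilon\to0$. Both laws satisfy (c) with $k=2$. Thus, for $k\ge2$, no identity for $\cM_k$ excludes negative weights or polynomial factors. Similarly, the density proportional to $(1+\cos x)\varphi(x)$ shows that complex means cannot be excluded when $k\ge3$.
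\end{example}

\subsection{Preliminaries}

Let $\Pi_{n,k}$ be the set of partitions of $\{1,\ldots,n\}$ into at most $k$ blocks. For $\nu\in\Pi_{n,k}$ put $G_\nu=\prod_{B\in\nu}G_B$, and let $\cA_\nu\Phi$ be the average of $\Phi$ over $G_\nu$.

\begin{lemma}\label{lem:complete}
Let $\Phi$ be continuous and of at most polynomial growth. If $\cA_\nu\Phi=0$ for all $\nu\in\Pi_{n,k}$, then $\E\Phi(\bX)=0$ throughout $\cM_k$. The converse holds if $\Phi$ is symmetric.
\end{lemma}

\begin{proof}
The component labels of a sample from a mixture define a partition $\nu\in\Pi_{n,k}$. Given the labels, the law of the sample is $G_\nu$-invariant. This proves the first assertion.

For the converse, note that $\E\Phi(\bX)$ is a homogeneous polynomial in the mixing weights, so each of its coefficients vanishes. By symmetry, $\Phi$ therefore has mean zero when the observations are independent and those in each block of $\nu$ have an arbitrary common normal law. The same is then true of $\cA_\nu\Phi$. The latter function is invariant under $G_\nu$ and under permutations within blocks. Hence it is invariant under all blockwise orthogonal matrices that fix $(1,\ldots,1)$, so it is a function of
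\[
\Big(\sum_{j\in B}x_j,\ \sum_{j\in B}x_jx_j^{\top}\Big)_{B\in\nu}.
\]
This statistic is complete, by uniqueness of Laplace transforms. Thus $\cA_\nu\Phi=0$ almost everywhere, and everywhere by continuity.
\end{proof}

For an irreducible unitary representation $\pi$ of $G_n$, let $E_\pi$ be the orthogonal projection onto the vectors that are orthogonal to all $G_\nu$-fixed vectors, for all $\nu\in\Pi_{n,k}$. Let $\epsilon_\pi>0$ be the scalar by which the heat kernel $h$ acts in $\pi$, and put
\[
\omega_n'(g)=\sum_\pi\epsilon_\pi\dim(\pi)\operatorname{tr}\big(E_\pi\pi(g)^{-1}\big),\qquad
K_n\Phi(x)=\int\omega_n'(g)\Phi(g^{-1}x)\dd g .
\]
The series converges uniformly. Its sum is real, since conjugate representations give conjugate terms, and it is invariant under inversion, since each $E_\pi$ is Hermitian. It has integral zero, and $\int\omega_n'(g)\pi(g)\dd g=\epsilon_\pi E_\pi$. Let $\Gamma_n'$ have density $1+\omega_n'/(1+\|\omega_n'\|_\infty)$. Then $\Gamma_n'\bX\eqdist\Theta\bX$ if and only if $K_n\psi^{\otimes n}=0$.

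\begin{lemma}\label{lem:all}
We have $\Gamma_n'\bX\eqdist\Theta\bX$ if and only if the law of $X_1$ satisfies all identities for $\cM_k$ of order at most $n$.
\end{lemma}

\begin{proof}
The equality in law means that $\E K_n\Phi(\bX)=0$ for all bounded continuous $\Phi$. By the definition of $E_\pi$, we have $\cA_\nu K_n=0$ for all $\nu\in\Pi_{n,k}$. So each $K_n\Phi$ is an identity, and one implication follows.

Conversely, assume the equality in law, and let $\Phi$ be an identity of order at most $n$. After adding dummy variables and symmetrizing, we may suppose that $\Phi$ is symmetric and has order $n$. By Lemma \ref{lem:complete}, every $\cA_\nu$ annihilates $\Phi$. It also annihilates each isotypic component $\Phi_\pi$, which is obtained by convolving $\Phi$ with a multiple of a character. Hence $K_n\Phi_\pi=\epsilon_\pi\Phi_\pi$, and so $\E\Phi_\pi(\bX)=0$. Thus the continuous function $g\mapsto\E\Phi(g^{-1}\bX)$ is orthogonal to all characters. Its average over each conjugacy class therefore vanishes, and the class of the identity matrix gives $\E\Phi(\bX)=0$.
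\end{proof}

To make $n_0$ independent of $d$, we use the following case of a theorem of Draisma \cite{Draisma}. Let $\mathcal P(V)$ be a fixed finite direct sum of symmetric powers of a finite-dimensional complex vector space $V$. A \emph{closed subset} $Y$ of $\mathcal P$ assigns to each $V$ a Zariski-closed set $Y(V)\subseteq\mathcal P(V)$, in such a way that every linear map $V\to V'$ carries $Y(V)$ into $Y(V')$. The theorem states that every decreasing sequence of closed subsets is eventually constant.

\subsection{Proof of Theorem \ref{thm:optimal}}

\noindent\textbf{Proof of (i).}
Symmetrizing an identity $\Phi$ does not change $\E\Phi(\bX)$ for any law. If $n\le2k$, then some $\nu\in\Pi_{n,k}$ has all blocks of size at most two, so $G_\nu$ is trivial. By Lemma \ref{lem:complete}, the symmetrization of $\Phi$ is zero. \qed

\medskip\noindent\textbf{Proof of (ii).}
Let
\[
\mathcal P(V)=\Big(V\oplus\operatorname{Sym}^2V\oplus\bigoplus_{j=0}^{m(k)}\operatorname{Sym}^jV\Big)^{\oplus k}.
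\]
A point $(q_l,P_l)_{l\le k}$ of $\mathcal P(V)$ defines an entire function $f=\sum_lP_le^{q_l}$ on the dual space $V^*$. Let $Y_n(V)$ be the set of points for which $K_jf^{\otimes j}=0$ for all $j\le n$. The Maclaurin coefficients of $K_jf^{\otimes j}$ are polynomials on $\mathcal P(V)$, and $K_j$ commutes with linear substitutions in the argument of $f$. So the $Y_n$ form a decreasing sequence of closed subsets. Choose $n_0\ge2k+1$ with $Y_n=Y_{n_0}$ for all $n\ge n_0$, and put $\Gamma'=\Gamma_{n_0}'$.

(a)$\Rightarrow$(b). By Lemma \ref{lem:all}, the law satisfies all identities of order at most $n_0$, and in particular it satisfies \eqref{eq:main}. By Theorem \ref{thm:main}(ii), $\psi$ is given by a point of $\mathcal P(\C^d)$. This point lies in $Y_{n_0}$, and hence in every $Y_n$. Lemma \ref{lem:all} now gives (b).

(b)$\Rightarrow$(c). By Theorem \ref{thm:main}, $\psi$ is entire. Consider a homogeneous polynomial of degree $n$ in the Maclaurin coefficients that vanishes on $\cC_k$. Its value at a characteristic function is $\E\Phi(\bX)$ for a symmetric polynomial $\Phi$, which has mean zero throughout $\cM_k$. By Lemma \ref{lem:complete}, the function $\Phi(x)\exp(-\epsilon\sum_j\|x_j\|^2)$ is an identity for every $\epsilon>0$. Letting $\epsilon\to0$, we find that the polynomial vanishes at $\psi$.

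Thus each truncation of the Maclaurin series of $\psi$ lies in the Zariski closure of the cone of the corresponding truncations of $\cC_k$. This cone is the image of a complex polynomial map, so its Zariski and Euclidean closures coincide. A diagonal sequence gives (c).

(c)$\Rightarrow$(a). Each Maclaurin coefficient of $K_{n_0}f^{\otimes n_0}$ is a homogeneous polynomial in finitely many Maclaurin coefficients of $f$. It vanishes for
\[
f(u)=\sum_{l=1}^kc_l\exp\big(\ii\mu_l\cdot u-\tfrac12u^\top\Sigma_lu\big)
\]
when the $c_l$ are positive, the $\mu_l$ are real, and the $\Sigma_l$ are positive definite. Being a polynomial in these parameters, it vanishes on $\cC_k$, and hence at $\psi$. Since $\psi$ is entire, $K_{n_0}\psi^{\otimes n_0}=0$. \qed

\section{Characterizations by scalar linear forms}\label{sec:scalar}

The preceding identities compare joint laws of several linear forms. In this section $d=1$, and we return to scalar forms, as in P\'olya's theorem.

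\begin{theorem}\label{thm:scalar}
Let $n=2k+1$. There are random vectors $R,R'$ in $\R^n$, depending only on $k$, with the following property. If $\E|X_1|^\epsilon<\infty$ for some $\epsilon>0$, then \eqref{eq:main} is equivalent to
\[
R_1X_1+\cdots+R_nX_n\eqdist R_1'X_1+\cdots+R_n'X_n .
\]
The same is true, with $n=n_0$, of condition (a) of Theorem \ref{thm:optimal}.
\end{theorem}

The coordinates of $R$ and $R'$ need not be independent. For centered mixtures there is an explicit identity of the kind introduced in \cite{BR}, with independent coefficients and no moment condition. Let $R_1,\ldots,R_{k(k+1)}$ be independent, with each $R_j^2$ standard exponential, and write $\|R_B\|=(\sum_{j\in B}R_j^2)^{1/2}$. For a permutation $\sigma$ of $\{0,\ldots,k\}$, divide $\{1,\ldots,k(k+1)\}$ into consecutive blocks $B_0,\ldots,B_k$ with $|B_i|=i+\sigma(i)$, where $B_0$ may be empty. Set
\[
W_\sigma=\sum_{i=0}^k\|R_{B_i}\|X_{i+1}.
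\]

\begin{theorem}\label{thm:hankel}
For an arbitrary real random variable $X_1$, the equation
\begin{equation}\label{eq:hankel}
\sum_\sigma\sgn(\sigma)\,\E\exp(\ii uW_\sigma)=0,\qquad u\in\R,
\end{equation}
holds if and only if $\psi(u)=\sum_lP_l(u^2)e^{-v_lu^2}$ for some complex numbers $v_l$ and non-zero complex polynomials $P_l$ with $\sum_l(1+\deg P_l)\le k$.
\end{theorem}

\begin{example}
For $k=1$, equation \eqref{eq:hankel} says that $(R_1^2+R_2^2)^{1/2}X_2\eqdist|R_1|X_1+|R_2|X_2$. For $k=2$, write $m_j=\E\psi(u\|R_B\|)$ when $|B|=j$. The equation becomes
\[
m_2m_4+2m_1m_2m_3=m_3^2+m_1^2m_4+m_2^3 .
\]
It is satisfied by every mixture of two centered normal laws, whatever the weights and variances.
\end{example}

\subsection{Proof of Theorem \ref{thm:scalar}}

Let $\theta_1,\theta_2,\ldots$ be dense in the unit sphere of $\R^n$. The Fej\'er density $\kappa(v)=(1-\cos v)/(\pi v^2)$ has Fourier transform $\max(1-|\tau|,0)$. Hence $\kappa_m(v)=\kappa(v)(1+\cos3mv)$ is an even probability density for each $m\ge1$. On the interval $I_m=(3m,3m+1)$, the transform $\widehat\kappa_m$ is smooth and positive, and $\widehat\kappa_j$ vanishes for $j\ne m$.

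Define a random vector $\Xi$, independent of everything else, as follows. Choose $m$ with probability $2^{-m}$, choose $v$ with density $\kappa_m$, and set $\Xi=e^v\theta_m$. Put $R=\Gamma^\top\Xi$ and $R'=\Theta^\top\Xi$. The two scalar forms are $\Xi\cdot\Gamma\bX$ and $\Xi\cdot\Theta\bX$, so \eqref{eq:main} implies that they have the same law.

Conversely, suppose that they have the same law. Let $f$ be the difference of the characteristic functions of $\Gamma\bX$ and $\Theta\bX$, and put $f_m(v)=f(e^v\theta_m)$. Then
\[
\sum_{m\ge1}2^{-m}\kappa_m*f_m=0 .
\]
Given $\chi$ with $\widehat\chi\in C_c^\infty(I_m)$, convolve this equation with the Schwartz function whose transform is $\widehat\chi/\widehat\kappa_m$. The result is $\chi*f_m=0$, so $\widehat f_m$ vanishes on $I_m$.

We may assume that $\epsilon\le1$, and then $|f_m(v)|\le C\min(1,e^{\epsilon v})$. Therefore $\int f_m(v)e^{-zv}\dd v$ is holomorphic for $0<\operatorname{Re}z<\epsilon$, and its distributional boundary value on the imaginary axis is $\widehat f_m$. A holomorphic function whose boundary value vanishes on an interval is zero \cite[Section 3.1]{Hormander}. Hence every $f_m$ vanishes, and $f=0$ by continuity. The same proof applies to $\Gamma'$. \qed

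\subsection{Proof of Theorem \ref{thm:hankel}}

The exponential coefficients turn \eqref{eq:hankel} into an ordinary differential equation. It is a variant of the classical equation for rational functions given by the higher Schwarzian derivatives; see \cite{KS}.

Let $\phi(s)=\psi(\sqrt s)$ for $s\ge0$, and let $\mathcal G(\lambda)$, $\lambda>0$, be its Laplace transform. Put $c_0=1$ and $c_j=(-1)^{j-1}\mathcal G^{(j-1)}/(j-1)!$ for $j\ge1$. If $u>0$, $\lambda=u^{-2}$, and $|B|=j$, then $\E\psi(u\|R_B\|)=\lambda^jc_j(\lambda)$. By independence, \eqref{eq:hankel} is equivalent to $\Delta_k\equiv0$, where $\Delta_r=\det(c_{i+j})_{0\le i,j\le r}$.

If $\psi$ has the stated form, then $\phi(s)=a^\top e^{-sA}b$ for a $k\times k$ matrix $A$ and vectors $a,b$. For large $\lambda$ we have $c_j=a^\top(\lambda I+A)^{-j}b$ for all $j\ge0$. So the matrix $(c_{i+j})$ has rank at most $k$, and $\Delta_k\equiv0$ by analyticity.

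Conversely, let $r$ be the least integer with $\Delta_r\equiv0$, so that $1\le r\le k$. We work on an interval where $\Delta_{r-1}\ne0$. Define a linear functional on polynomials in $y$ by $\ell(y^j)=c_j$. There is a unique monic polynomial $p$ of degree $r$ with $\ell(y^jp)=0$ for $j<r$, and it depends smoothly on $\lambda$. It also satisfies $\ell(y^rp)=\Delta_r/\Delta_{r-1}=0$.

Since $c_j'=-jc_{j+1}$, we have $\partial_\lambda[\ell(f)]=\ell(\partial_\lambda f-y^2\partial_yf)$. Differentiating the relations $\ell(y^jp)=0$ for $j<r$, we find that
\[
\tilde p=\partial_\lambda p-y^2\partial_yp+ryp
\]
satisfies the same relations. As $\deg\tilde p\le r$, it follows that $\tilde p=\beta(\lambda)p$ for some function $\beta$. Under the substitution $y=1/(\lambda+v)$, this equation reads
\[
\partial_\lambda\big[(\lambda+v)^rp\big]=\beta(\lambda)(\lambda+v)^rp .
\]
Hence $p(y)$ is a non-zero multiple, depending on $\lambda$, of $y^rQ(1/y-\lambda)$, where $Q\neq0$ is a fixed polynomial of degree at most $r$. The relation $\ell(yp)=0$ becomes
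\[
0=\sum_{j=0}^r\frac{Q^{(j)}(-\lambda)}{j!}\,c_{r+1-j}
=\frac{(-1)^r}{r!}\,\frac{\mathrm d^r}{\mathrm d\lambda^r}\big[Q(-\lambda)\mathcal G(\lambda)\big].
\]
Thus $\mathcal G$ is rational, with at most $r$ poles counted with multiplicity, and it vanishes at infinity. Partial fractions give $\phi(s)=\sum_lP_l(s)e^{-v_ls}$ with $\sum_l(1+\deg P_l)\le r$.

It remains to treat $u<0$. The function $\operatorname{Re}\psi(u)=\operatorname{Re}\phi(u^2)$ is smooth on $\R$. So $X_1$ has all moments, and $\psi$ is smooth. Then $\operatorname{Im}\psi(u)=\sgn(u)\operatorname{Im}\phi(u^2)$ is smooth, which forces the analytic function $\operatorname{Im}\phi$ to vanish. Hence $\psi(u)=\phi(u^2)$ for all real $u$. \qed

\section{Concluding remarks and open problems}\label{sec:end}

Our proofs give no numerical bounds for $m(k)$ or $n_0$. It would be useful to have such bounds, together with a closed formula for the weight $w(P)$ and explicit generators of $J_5$.

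The rotations used here have densities, whereas P\'olya's equation has constant coefficients. We do not know whether Theorem \ref{thm:main} has an analog for $k\ge2$ in which the coefficients take finitely many values. We also do not know whether the moment condition in Theorem \ref{thm:scalar} can be removed without using more observations.

Finally, the proof of Proposition \ref{prop:structure} is algebraic and yields no estimates. It remains open to bound the distance from a distribution to the generalized normal mixtures in terms of the error in \eqref{eq:main}.

\end{document}
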